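\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\kLS}{\kappa_{\mathrm{LS}}}
\newcommand{\Hull}{\textnormal{\textsc{Hull}}}

\title{\textbf{Full Conformal Prediction for Non-Differentiable Learning Problems: A Sharp Leverage Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a regression model is fitted by solving
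\[
\hat\beta\in\argmin_{\beta}\;\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+R(\beta),
\]
where $\rho$ is an even convex loss, differentiable away from zero, and $R$ is any convex regularizer. Full conformal prediction turns this fit into a prediction set with distribution-free coverage, but it asks for a refit at every candidate response. We determine when this computation is tractable. The answer depends on $\kappa=\sup h/(1-h)$, where $h$ is the leverage of the test point. If $\kappa\le m+1$, logarithmically many fits give an interval that contains the conformal set and, up to a chosen tolerance, lies in the convex hull of the conformal set whose nominal coverage is higher by $m/(n+1)$. The threshold is exact: for the LASSO, the same task is NP-hard under any weaker bound on $\kappa$. In particular, the LASSO conformal set is an interval when $\kappa\le1$, while under any larger bound it can have $2^{n-5}$ components and its length is \#P-hard to compute. Without a leverage bound, hardness persists for i.i.d.\ data. We also study the shortcut of stopping at the first boundary point. Its coverage can tend to zero, but under a density condition it loses only $O(n^{-1/2}+\mathrm{df}/n)$ in any dimension.
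\end{abstract}

\section{Introduction}

\subsection{Motivation}

We are given observations $(x_i,y_i)\in\R^p\times\R$, $1\le i\le n$, and want a set that is likely to contain the response $y_0$ at a new point $x_0$. In high dimensions the point prediction usually comes from a problem of the form
\begin{equation}\label{eq:main}
\hat\beta\in\argmin_{\beta}\;\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+R(\beta),
\end{equation}
with a non-differentiable regularizer such as the $\ell_1$ norm or the nuclear norm. Full conformal prediction \cite{vovk} appends $(x_0,t)$ to the data, refits, and keeps the candidate $t$ unless its residual is among the largest. Its coverage guarantee needs only exchangeability. It also avoids sample splitting, which is costly when $p$ is comparable to $n$.

The difficulty is that $t$ ranges over a continuum. For ridge regression the residuals are affine in $t$, and the set is easy to find \cite{nouretdinov}. For the LASSO, Lei \cite{lei} computes it by following a piecewise linear path, with no polynomial bound on the number of pieces. Lei also gives a condition on the cross-leverages along the path under which the set is an interval, so that one can stop at the first boundary point. Ndiaye and Takeuchi \cite{root} locate the boundary by bisection. Their method uses logarithmically many fits of any estimator, but it assumes that the set is an interval. These works leave two questions. Can the conformal set of a nonsmooth estimator, or the smallest interval containing it, be computed in polynomial time? What is lost by treating the set as an interval when it is not one?

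We answer both questions with an idea from the approximate leave-one-out (ALO) framework of Wang, Zhou, Maleki, Lu and Mirrokni \cite{wang}. Instead of deleting an observation, they replace it by a virtual observation whose response is its leave-one-out prediction. The full fit and the leave-one-out fit then become two values of a single dual map along one coordinate line. Linearizing along this line gives their risk estimate, in which the leverage $h$ enters through the factor $h/(1-h)$.

The candidates of full conformal prediction run along the same line. We show, with no linearization, that the largest value $\kappa$ of this factor bounds the number of training residuals that can overtake the test residual as the candidate moves away from the virtual observation. This leads to three results.
\begin{enumerate}
\item If $\kappa\le m+1$, bisection at a level shifted by $m$ ranks returns an interval that contains the conformal set (Theorem \ref{thm:bisect}). A variant needs no knowledge of $\kappa$ (Theorem \ref{thm:adapt}).
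\item The number of ranks is optimal unless P $=$ NP (Theorem \ref{thm:hard}). In particular, exact conformalization of the LASSO is NP-hard once leverages above $1/2$ are allowed.
\item The component around the point prediction has nearly nominal coverage when the response has a suitably bounded density and few observations have leverage near one (Theorem \ref{thm:cover}). In general its coverage can tend to zero (Theorem \ref{thm:zero}).
\end{enumerate}

\subsection{Other Related Work}

Several methods change the estimator to make conformalization feasible, by discretizing the response \cite{chen} or by following a path of approximate solutions \cite{homotopy}. Others enclose the conformal set using a stability bound \cite{stable,lee}. The widening is then governed by how far one observation can move a fitted value, and for the test point this is of constant order when $p$ is proportional to $n$. There are also approximations based on influence functions \cite{martinez}, on kernel structure \cite{rkhs}, and on ALO itself \cite{cong}. Our enclosure is deterministic, applies to the unmodified estimator, and measures its error in ranks. The case $m=0$ of Theorem \ref{thm:bisect} is close to Lei's condition for the LASSO. Monotonicity of the test point's dual variable was used for a binary search in quantile regression by Gibbs, Cherian and Cand\`es \cite{gibbs}.

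Regularization paths of exponential length are known for the LASSO \cite{mairal} and the SVM \cite{gartner}, and Sharma \cite{sharma} proves that tuning the LASSO on a validation set is NP-hard. These results vary the penalty level and do not concern ranks of residuals. We know of no earlier hardness result for full conformal prediction with a convex estimator. Our reductions use two existing devices: geometrically decreasing weights that make a quadratic program evaluate a circuit, as in \cite{fearnley}, and iterated tent maps, as in \cite{telgarsky}.

\subsection{Organization of the Paper}

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:dual} presents the main inequality and the algorithms. Section \ref{sec:hard} gives the matching lower bounds, and Section \ref{sec:cover} studies coverage. Section \ref{sec:app} specializes the results to common models. A discussion follows in Section \ref{sec:disc}, and the proofs are collected in Section \ref{sec:proofs}.

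\subsection{Notation}

The test point has index $0$, and $X$ is the matrix with rows $x_0^\top,\dots,x_n^\top$. We write $\dot f$ for a derivative, $\partial f$ for a subdifferential, $\conv$ for the convex hull, and $a_+=\max\{a,0\}$. The symbol $|\cdot|$ also denotes cardinality and Lebesgue measure. The LASSO is the case $\rho(r)=r^2/2$, $R(\beta)=\|\beta\|_1$. Other penalty levels correspond to rescaling $X$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Description}

For a candidate $t\in\R$, the augmented problem is
\begin{equation}\label{eq:aug}
\hat\beta(t)\in\argmin_\beta\;\rho(t-x_0^\top\beta)+\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+R(\beta).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
\begin{enumerate}
\item The loss $\rho:\R\to\R$ is even, convex, and differentiable on $(0,\infty)$. The regularizer $R$ is proper, closed and convex. It may take the value $+\infty$, so constraints are allowed.
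\item Problem \eqref{eq:main} has a minimizer. For all values of the responses, \eqref{eq:aug} has a minimizer, and all of its minimizers give the same fitted values $X\beta$.
\end{enumerate}
\end{assumption}

Fitted values are unique whenever $\rho$ or $R$ is strictly convex, and the LASSO always satisfies the assumption.

Put $r_0(t)=t-x_0^\top\hat\beta(t)$ and $r_i(t)=y_i-x_i^\top\hat\beta(t)$ for $i\ge1$. Let $t_0=x_0^\top\hat\beta$ be the prediction from \eqref{eq:main}, and let $\T$ be a closed interval of candidates that contains $t_0$. Define
\[
N(t)=\big|\{1\le i\le n:|r_i(t)|\ge|r_0(t)|\}\big|,\qquad C_k=\{t\in\T:N(t)\ge k\}.
\]
The full conformal set at miscoverage $\alpha$ is $C_k$ with $k=\lfloor\alpha(n+1)\rfloor$. We assume $1\le k\le n$ for the target level. Note that $C_j=\T$ for $j\le0$.

Among $n+1$ numbers, at most $k$ are matched or exceeded by fewer than $k$ of the others. Hence, for exchangeable observations,
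\begin{equation}\label{eq:valid}
\Pp\big(N(y_0)<k\big)\le\frac{k}{n+1}.
\end{equation}
Our algorithms need a bounded range $\T$. If $\T$ contains $y_1,\dots,y_n$, restricting to it costs at most a further $2/(n+1)$ in coverage.

\subsection{Primal and Dual Correspondence}

Since $\rho$ is finite, optimality in \eqref{eq:aug} is equivalent to the existence of a dual vector $\theta\in\R^{n+1}$ with
\begin{equation}\label{eq:kkt}
\theta_i\in\partial\rho(r_i(t))\quad(0\le i\le n),\qquad X^\top\theta\in\partial R(\hat\beta(t)).
\end{equation}
For the squared loss, $\theta$ is the residual vector. For the LASSO, it is the Euclidean projection of $(t,y_1,\dots,y_n)$ onto
\begin{equation}\label{eq:poly}
\mathcal P_X=\{\theta\in\R^{n+1}:\|X^\top\theta\|_\infty\le1\};
\end{equation}
see \cite{tibs,wang}.

\subsection{The Virtual Observation}

Because $\rho$ is smallest at zero, $\hat\beta$ also solves \eqref{eq:aug} when $t=t_0$. The pair $(x_0,t_0)$ is the virtual observation of \cite{wang}. It satisfies $r_0(t_0)=0$ and $N(t_0)=n$, so $t_0\in C_k$. We call the connected component of $C_k$ that contains $t_0$ the \emph{central interval}, and denote it by $C_k^\circ$.

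Lemma \ref{lem:over} below shows that $r_0$ is nondecreasing and $1$-Lipschitz. Thus $J(t)=\dot r_0(t)\in[0,1]$ exists almost everywhere, and $h(t)=1-J(t)$ is the leverage of the test point. We define
\[
\kappa=\esssup_{t\in\T,\;r_0(t)\ne0}\;\frac{h(t)}{1-h(t)}\in[0,\infty].
\]

\section{Conformal Sets in the Dual Domain}\label{sec:dual}

\subsection{The First Example: LASSO}

While the projection stays in the relative interior of one face of $\mathcal P_X$, the residual vector moves with velocity $Qe_0$. Here $Q$ is the orthogonal projector onto the direction space of that face, and $Q_{00}=1-h$. From $Q^2=Q$ we get
\[
\sum_{i\ge1}Q_{i0}^2=h(1-h).
\]
A training residual can overtake the test residual only if it moves faster, that is, if $|Q_{i0}|>1-h$. If there are such indices, there are fewer than $h/(1-h)$ of them.

This calculation is not enough. The path may visit exponentially many faces, with different fast residuals on each. We need an inequality that compares two candidates directly.

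\subsection{General Case}

\begin{lemma}[Overtaking inequality]\label{lem:over}
For all $t<t'$ we have $0\le r_0(t')-r_0(t)\le t'-t$. Suppose also that $t\ge t_0$ and that the set
\[
O=\{i\ge1:\;|r_i(t)|<r_0(t),\;|r_i(t')|\ge r_0(t')\}
\]
is nonempty. Then
\begin{equation}\label{eq:over}
(|O|+1)\big(r_0(t')-r_0(t)\big)<t'-t.
\end{equation}
The mirror statement holds to the left of $t_0$.
\end{lemma}

Since $N(t')\le N(t)+|O|$, the count $N$ is almost monotone on each side of $t_0$. This suggests the following procedure, which we call \emph{bisection at level $j$} with tolerance $\epsilon$.

Let $a=t_0$ and $b=\max\T$. If $N(b)\ge j$, return $b$. Otherwise halve $[a,b]$ repeatedly, keeping $N(a)\ge j>N(b)$, until $b-a\le\epsilon$, and return $b$. The left endpoint is found in the same way. This is the search of \cite{root}; our only change is the choice of level.

\begin{theorem}\label{thm:bisect}
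Let $m\ge0$ be an integer with $\kappa\le m+1$.
\begin{enumerate}
\item We have $\conv C_k\subset C_{k-m}$. In particular, $C_k$ is an interval if $\kappa\le1$.
\item For bounded $\T$, bisection at level $k-m$ uses $O(\log(2+|\T|/\epsilon))$ fits and returns an interval $\hat I$ with
\begin{equation}\label{eq:sandwich}
\conv C_k\;\subset\;\hat I\;\subset\;\conv C_{k-m}+[-\epsilon,\epsilon].
\end{equation}
\end{enumerate}
\end{theorem}

The interval $\hat I$ inherits the coverage of $C_k$, even when $m$ is chosen from the data. Often $\kappa$ can be bounded before any fit is computed. Suppose that $R-\frac\gamma2\|\cdot\|_2^2$ is convex for some $\gamma\ge0$, and let $G=\sum_{i\ge1}x_ix_i^\top+\gamma I$. Define
\[
\kLS=\inf\{K\ge0:\;x_0x_0^\top\preceq KG\}.
\]
This equals $x_0^\top G^{-1}x_0$ when $G$ is invertible. For the LASSO we take $\gamma=0$.

\begin{lemma}\label{lem:ls}
For the squared loss with $\kLS<\infty$, all $t<t'$ satisfy $t'-t\le(1+\kLS)(r_0(t')-r_0(t))$. Hence $\kappa\le\kLS$. For any differentiable loss with $1$-Lipschitz derivative, $\kappa\le\|x_0\|_2^2/\gamma$ when $\gamma>0$.
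\end{lemma}

\subsection{Unknown Leverage}

When $p>n$ and $\gamma=0$, the bound $\kLS$ is usually infinite even if $\kappa$ is small. Inequality \eqref{eq:over} still lets us certify an answer from a few more fits. To find the right endpoint, run the following steps for $m=1,2,4,\dots$ as long as $m<k$.
\begin{enumerate}
\item Run bisection at level $k-m$ to obtain $b$. If $b+\epsilon\ge\max\T$, return $\max\T$.
\item Let $b_j=b+2^j\epsilon$ for $j\ge0$. Return $b+\epsilon$ if
\begin{equation}\label{eq:cert}
2^{j+1}\epsilon\le(m+2)\big(r_0(b_j)-r_0(b)\big)\quad\text{whenever }b_j<\max\T .
\end{equation}
\end{enumerate}
If no round returns a value, return $\max\T$. The left endpoint is symmetric.

\begin{theorem}\label{thm:adapt}
This procedure uses $O(\log(k+1)\log(2+|\T|/\epsilon))$ fits. Its output $\hat I$ always contains $\conv C_k$. If $\kappa<\infty$, then $\hat I\subset\conv C_{k-m^*}+[-2\epsilon,2\epsilon]$ with $m^*=\max\{1,\lfloor4\kappa\rfloor\}$.
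\end{theorem}

\section{Optimality of the Leverage Threshold}\label{sec:hard}

\subsection{Worst-Case Data}

\begin{definition}
Fix a rational $K>0$ and an integer $m\ge0$. The input of $\Hull(K,m)$ is a LASSO instance with $\kLS\le K$, a level $k$, a bounded range $\T\ni t_0$, and a tolerance $\epsilon>0$. All numbers are rational and written in binary. The output is an interval satisfying \eqref{eq:sandwich}.
\end{definition}

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item If $K\le m+1$, then $\Hull(K,m)$ is solvable in polynomial time.
\item If $K>m+1$, then $\Hull(K,m)$ is NP-hard, even with $\epsilon=1/2$ and $k=\lfloor\alpha(n+1)\rfloor$ for any fixed rational $\alpha\in(0,1)$. It is also NP-hard to find an interval that contains $C_k$ and has length at most $2^n|\conv C_{k-m}|$.
\end{enumerate}
\end{theorem}

Since $\kappa\le\kLS$, the same threshold holds when the promise is placed on $\kappa$. The case $m=0$ also marks a change in the shape of the set.

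\begin{theorem}\label{thm:comp}
Fix $K>1$, and consider LASSO instances with $\kLS\le K$.
\begin{enumerate}
\item For every $n\ge5$ there is such an instance, with $p=2n-2$, for which $C_1$ has at least $2^{n-5}$ connected components.
\item It is \#P-hard to compute $|C_k|$ to within a tolerance given in binary.
\end{enumerate}
\end{theorem}

Both theorems come from Lemma \ref{lem:embed}, which embeds a sublevel set of a ReLU network in a LASSO conformal set. In these instances the sets do not change when $\T$ is enlarged to $\R$, so the hardness is not caused by truncation.

\subsection{Independent and Identically Distributed Data}

The instances above have a special test point. Random sampling does not remove the difficulty.

\begin{theorem}\label{thm:iid}
Fix a rational $\alpha\in(0,1/2)$ and let $\T=\R$. From a 3-CNF formula one can compute, in polynomial time, a sample size $n$ and a finitely supported distribution with the following property. Let $k=\lfloor\alpha(n+1)\rfloor$. For $n+1$ i.i.d.\ observations, on an efficiently recognizable event of probability $1-2\alpha-o(1)$, the LASSO satisfies:
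\begin{enumerate}
\item $C_{\lceil k/2\rceil}=\{0\}$ if the formula is unsatisfiable;
\item $C_k$ contains an interval of positive length if the formula is satisfiable.
\end{enumerate}
Here $o(1)$ tends to zero as the formula grows.
\end{theorem}

\begin{remark}
Suppose a polynomial-time algorithm encloses $C_k$ in an interval whose length is a finite multiple of $|\conv C_{\lceil k/2\rceil}|$, with probability tending to one uniformly over i.i.d.\ models. Sampling until the event of Theorem \ref{thm:iid} occurs, and then running the algorithm, would give $\mathrm{NP}\subset\mathrm{BPP}$.
\end{remark}

\section{Coverage of the Central Interval}\label{sec:cover}

A homotopy stopped at its first boundary point returns $C_k^\circ$, and bisection at the unshifted level $k$ returns a superset of it. We now bound the coverage of both methods without controlling the leverage along the whole path. In this section $\T=\R$.

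\begin{assumption}\label{as:density}
The $n+1$ observations are exchangeable. Given $x_0$ and the training data, $y_0$ has a density bounded by $\phi(|t-t_0|)$. The function $\phi$ is nonincreasing, may depend on the conditioning variables, and satisfies $\E\big[2\int_0^\infty\phi\big]\le\Lambda<\infty$.
\end{assumption}

Let $h_i=\partial\hat y_i/\partial y_i$ be the leverage of observation $i$ in the fit to all $n+1$ true responses, and let $\mathrm{df}=\sum_{i=0}^nh_i$. Under Assumption \ref{as:density}, these derivatives exist almost surely.

\begin{theorem}\label{thm:cover}
Under Assumption \ref{as:density}, for every $\zeta\in(0,1)$,
\[
\Pp(y_0\notin C_k^\circ)\le\frac{k}{n+1}+2\sqrt{\frac{\Lambda}{\zeta(n+1)}}+\frac{\E\,|\{i:h_i>1-\zeta\}|}{n+1}.
\]
For $\zeta=1/2$, the last term is at most $2\,\E[\mathrm{df}]/(n+1)$.
\end{theorem}

The theorem does not require the estimator to be consistent. Some hypothesis is needed, however, because the central interval has no distribution-free guarantee.

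\begin{theorem}\label{thm:zero}
For every $\alpha\in(0,1)$ there is a sequence of distributions such that, for i.i.d.\ data and $k=\lfloor\alpha(n+1)\rfloor$, the LASSO satisfies $\Pp(y_0\in C_k^\circ)\to0$ as $n\to\infty$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Least Squares with an Arbitrary Regularizer}

\begin{corollary}\label{cor:ls}
Consider the squared loss with exchangeable features, and let $d_\gamma=\operatorname{tr}[X(X^\top X+\gamma I)^+X^\top]\le p$. With probability at least $1-2\,\E[d_\gamma]/(n+1)$, the set $C_k$ is an interval for every $k$.
\end{corollary}

This covers the generalized LASSO, the group LASSO, SLOPE, the nuclear norm and convex constraints, with no assumption on the distribution.

For i.i.d.\ centered Gaussian features with invertible covariance, $p\le n$ and $\gamma=0$, the quantity $\kLS$ is a ratio of independent $\chi^2_p$ and $\chi^2_{n-p+1}$ variables. If $p/n\to\delta<1$, it converges to $\delta/(1-\delta)$. Thus the set is an interval with high probability when $\delta<1/2$. For every $\delta<1$, Theorem \ref{thm:bisect} then raises the nominal coverage by only $O(1/n)$.

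\subsection{LASSO with More Features than Observations}

\begin{corollary}\label{cor:lasso}
Let the observations be i.i.d., with $y\mid x\sim\mathcal N(\mu(x),\sigma^2)$ for some $\sigma>0$. The function $\mu$ and the law of $x$ are arbitrary. Let $\hat s$ be the support size of a LASSO solution on all $n+1$ observations, and let $\Lambda=1+\E|t_0-\mu(x_0)|/\sigma$. With $\T=\R$,
\[
\Pp(y_0\in C_k^\circ)\ge1-\frac{k}{n+1}-\sqrt{\frac{8\Lambda}{n+1}}-\frac{2\,\E\hat s}{n+1}.
\]
\end{corollary}

\subsection{Other Models}

For the Huber loss with an elastic net penalty, Lemma \ref{lem:ls} gives $\kappa\le\|x_0\|_2^2/\gamma$, so Theorem \ref{thm:bisect} applies in any dimension. For the squared loss with the generalized LASSO, nuclear norm, $\ell_\infty$ or SLOPE penalties, \cite{wang} gives formulas for the leverages $h_i$ that appear in Theorem \ref{thm:cover}.

\section{Discussion}\label{sec:disc}

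\paragraph{Size of the numbers}
Our hard instances have polynomially many bits, but their entries differ by exponential factors. They show that no algorithm can beat Theorem \ref{thm:bisect} on the basis of leverage alone, unless P $=$ NP. They do not show that well-scaled instances are hard.

\paragraph{Other losses and scores}
We use the absolute residual as the conformity score, and we allow a kink in the loss only at zero. At other kinks, tied residuals can have different dual variables, and the proof of Lemma \ref{lem:over} does not apply. We have not determined whether the factor $4$ in Theorem \ref{thm:adapt} or the rate $n^{-1/2}$ in Theorem \ref{thm:cover} can be improved.

\paragraph{Summary}
Under the bound $\kappa\le K$, a shift of $\lceil K\rceil-1$ ranks reduces full conformal prediction to logarithmically many convex fits. For the LASSO, every smaller shift leaves an NP-hard problem.

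\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proofs of Lemmas \ref{lem:over} and \ref{lem:ls}}

Fix $t<t'$, and mark the quantities at $t'$ with a prime. Let $\theta,\theta'$ satisfy \eqref{eq:kkt}, and put $b=\hat\beta(t')-\hat\beta(t)$. Write $\Delta$ for a primed quantity minus the unprimed one. Then $x_i^\top b=-\Delta r_i$ for $i\ge1$, and $x_0^\top b=\Delta t-\Delta r_0$. Monotonicity of $\partial R$ gives
\begin{equation}\label{eq:mono}
\gamma\|b\|_2^2+\sum_{i=0}^n\Delta\theta_i\,\Delta r_i\le\Delta\theta_0\,\Delta t,
\end{equation}
where $\gamma=0$ is always allowed. Each product on the left is nonnegative because $\partial\rho$ is monotone. Hence $\Delta\theta_0\ge0$.

\begin{proof}[Proof of Lemma \ref{lem:over}]
Suppose first that $\Delta\theta_0>0$. Then $0\le\Delta\theta_0\Delta r_0\le\Delta\theta_0\Delta t$, so $0\le\Delta r_0\le\Delta t$.

Let $i\in O$. Then $0<r_0\le r_0'\le|r_i'|$, so $\rho$ is differentiable at these three points. Evenness and convexity give
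\[
|\theta_i|\le\dot\rho(r_0)=\theta_0,\qquad|\theta_i'|=\dot\rho(|r_i'|)\ge\dot\rho(r_0')=\theta_0'.
\]
Thus $|\Delta\theta_i|\ge\Delta\theta_0$. Also $|\Delta r_i|\ge|r_i'|-|r_i|>\Delta r_0$. It follows that
\[
\Delta\theta_i\Delta r_i=|\Delta\theta_i||\Delta r_i|>\Delta\theta_0\Delta r_0 .
\]
Keep the terms of $O\cup\{0\}$ in \eqref{eq:mono} and divide by $\Delta\theta_0$ to get \eqref{eq:over}.

Now suppose that $\Delta\theta_0=0$. If $\Delta r_0=0$, all claims are immediate, so assume $\Delta r_0\ne0$. By \eqref{eq:kkt}, both $\hat\beta(t)$ and $\hat\beta(t')$ minimize the convex function
\[
\beta\mapsto\sum_{i\ge1}\rho(y_i-x_i^\top\beta)+R(\beta)-\theta_0x_0^\top\beta .
\]
So does $\beta_s=\hat\beta(t)+sb$ for $0\le s\le1$. Let $\bar t=(t+t')/2$. For $s$ near $1/2$, the residual $\bar t-x_0^\top\beta_s$ lies strictly between $r_0$ and $r_0'$, so $\theta_0$ is a subgradient of $\rho$ there. All these $\beta_s$ therefore solve \eqref{eq:aug} at $\bar t$. Uniqueness of the fitted values forces $Xb=0$. Then $\Delta r_0=\Delta t$ and $O$ is empty.

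The mirror statement follows by negating all responses and replacing $R(\beta)$ by $R(-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
For the squared loss $\theta=r$, and \eqref{eq:mono} reads $b^\top Gb\le\Delta r_0\,x_0^\top b$. Hence $(x_0^\top b)^2\le\kLS\,\Delta r_0\,x_0^\top b$. Since $x_0^\top b=\Delta t-\Delta r_0\ge0$, we get $\Delta t-\Delta r_0\le\kLS\Delta r_0$.

If $\dot\rho$ is $1$-Lipschitz, then $\Delta\theta_0\le\Delta r_0$, and \eqref{eq:mono} gives $\gamma\|b\|_2^2\le\Delta r_0\,x_0^\top b$. The same argument applies with $\|x_0\|_2^2/\gamma$ in place of $\kLS$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:bisect} and \ref{thm:adapt}}

By symmetry we work to the right of $t_0$. If $t<t'$ lie in $\T$ and $r_0(t)>0$, then integrating $J\ge1/(1+\kappa)$ gives
\begin{equation}\label{eq:secant}
t'-t\le(1+\kappa)\big(r_0(t')-r_0(t)\big)\qquad\text{for }\kappa<\infty.
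\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bisect}]
Let $t_0\le t<t'$ in $\T$. If $O$ is nonempty, then $r_0(t)>0$, and \eqref{eq:over} and \eqref{eq:secant} give $|O|<\kappa\le m+1$. In every case,
\[
N(t')\le N(t)+m.
\]
Any $t\ge t_0$ in $\conv C_k$ has a point $t'\ge t$ of $C_k$ beyond it, so $N(t)\ge k-m$. This proves part 1.

For part 2, suppose the search stops at once. Then $\max\T\in C_{k-m}$, and both inclusions hold on this side. Otherwise it ends with $N(b)<k-m$, so $N(t')<k$ for all $t'\ge b$. Also, $b$ is within $\epsilon$ of $a\in C_{k-m}$. Each halving costs one fit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Returning $\max\T$ never excludes a point of $C_k$. Suppose that step 2 returns $b+\epsilon$, so that $N(b)<k-m$. Any $t'\in[b+\epsilon,\max\T]$ lies in $[b_j,b_{j+1}]$ for some tested $j$. By \eqref{eq:cert} and monotonicity of $r_0$,
\[
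t'-b\le(m+2)\big(r_0(t')-r_0(b)\big).
\]
Lemma \ref{lem:over} now gives $|O|\le m$, and so $N(t')<k$.

Whenever step 2 is reached, $N(b)<n$ and hence $r_0(b)>0$. By \eqref{eq:secant}, the test succeeds once $m\ge2\kappa$. The first such power of two is at most $m^*$. If $m^*<k$, the procedure therefore stops at some $m\le m^*$, within $2\epsilon$ of a point of $C_{k-m}\subset C_{k-m^*}$. If $m^*\ge k$, then $C_{k-m^*}=\T$. There are $O(\log(k+1))$ rounds, each with $O(\log(2+|\T|/\epsilon))$ fits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cover} and the Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
We use the argument of Riesz's rising sun lemma. Condition on $x_0$ and the training data. Fix an integer $m\ge0$, and put
\[
F(t)=r_0(t)-\frac{t}{m+2},\qquad U=\Big\{t>t_0:F(t)<\max_{[t_0,t]}F\Big\}.
\]
Let $t>t_0$ belong to $C_{k+m}\setminus C_k^\circ$. Then some $s\in(t_0,t)$ has $N(s)<k$, so at least $m+1$ residuals overtake between $s$ and $t$. Lemma \ref{lem:over} gives $F(t)<F(s)$, and so $t\in U$.

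The set $U$ is open. On a component $(a,b)$ of $U$, the running maximum of $F$ equals $F(a)$. Therefore $\int_a^tJ\le(t-a)/(m+2)$ for $t\in(a,b)$. Summing over components gives
\[
\int_{U\cap(t_0,t_0+L)}J(t)\,dt\le\frac{L}{m+2}\qquad\text{for every }L>0.
\]
The superlevel sets of $\phi$ are intervals starting at zero. Integrating over the levels yields
\[
\int_UJ(t)\,\phi(t-t_0)\,dt\le\frac1{m+2}\int_0^\infty\phi .
\]
Add the same bound for the left of $t_0$ and take expectations:
\[
\E\big[J(y_0)\,\mathbf 1\{y_0\in C_{k+m}\setminus C_k^\circ\}\big]\le\frac{\Lambda}{m+2}.
\]
Together with \eqref{eq:valid}, this gives
\[
\Pp(y_0\notin C_k^\circ)\le\frac{k+m}{n+1}+\frac{\Lambda}{\zeta(m+2)}+\Pp\big(J(y_0)<\zeta\big).
\]
Take $m=\lfloor\sqrt{\Lambda(n+1)/\zeta}\rfloor$. Since $J(y_0)=1-h_0$, exchangeability turns the last probability into the stated expectation. Finally, $|\{i:h_i>1/2\}|\le2\,\mathrm{df}$.
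\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
The entry $H_{00}$ of $H=X(X^\top X+\gamma I)^+X^\top$ is the least $h\ge0$ with $x_0x_0^\top\preceq h(G+x_0x_0^\top)$. So $H_{00}\le1/2$ implies $\kLS\le1$. By exchangeability, $\E H_{00}=\E[d_\gamma]/(n+1)$. Apply Markov's inequality, Lemma \ref{lem:ls} and Theorem \ref{thm:bisect}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lasso}]
Let $e=|t_0-\mu(x_0)|$. Assumption \ref{as:density} holds with
\[
\phi(s)=\frac1{\sigma\sqrt{2\pi}}\exp\Big(-\frac{(s-e)_+^2}{2\sigma^2}\Big),\qquad2\int_0^\infty\phi\le1+\frac e\sigma .
\]
For every design and almost every response vector, the divergence of the LASSO fit equals the rank of the active columns of any solution \cite{tibs}. Hence $\mathrm{df}\le\hat s$ almost surely. Apply Theorem \ref{thm:cover} with $\zeta=1/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:hard} and \ref{thm:comp}}

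We build LASSO instances through the polyhedron \eqref{eq:poly}. A \emph{slab} is a constraint $|\langle a,\theta\rangle|\le b$ with $b>0$. It is imposed by adding the column $a/b$ to $X$. An instance is thus a list of responses and a list of slabs.

\subsubsection{Evaluating a Network by Projection}

A \emph{network} is a list of affine functions $\ell_j(z_0,\dots,z_{j-1})$, $1\le j\le D$, with rational coefficients. On input $\xi\in[-1,1]$ its gates take the values
\[
\bar z_0(\xi)=\xi,\qquad\bar z_j(\xi)=\ell_j(\bar z(\xi))_+ ,
\]
and its output is $f(\xi)=\bar z_D(\xi)$. Let $A\ge2$ be an integer that bounds the sum of the absolute coefficients of each $\ell_j$, including the constant term. By induction, $|\ell_j(\bar z)|\le A^j$ and $\bar z_j$ is $A^j$-Lipschitz. Set $c_0=0$ and, for $j\ge1$,
\[
c_j=(3A)^j,\qquad b_j=c_j-\ell_j(c),\qquad W_j=(8A)^{2D-j},\qquad M=(8A)^D .
\]
Since $|\ell_j(c)|\le c_j/3$, we have $b_j\ge2A^j$. Let $Z\subset\R^{D+1}$ be defined by
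\[
|z_0|\le1,\qquad0\le z_j\le2c_j,\qquad0\le z_j-\ell_j(z)\le2b_j\qquad(1\le j\le D).
\]
These are $2D+1$ slabs in the variable $z-c$, and $\bar z(\xi)\in Z$ for all $\xi\in[-1,1]$. For any integers $n_j\ge1$, put
\[
\Psi(z)=\sum_{j=1}^D\Big[W_j(z_j-c_j)+\frac{(z_j-c_j)^2}{2n_j}\Big].
\]

\begin{lemma}\label{lem:gate}
Every $z\in Z$ satisfies
\[
\Psi(z)\ge\Psi(\bar z(z_0))+4\|z-\bar z(z_0)\|_\infty .
\]
Moreover, $\xi\mapsto\Psi(\bar z(\xi))$ is $(M^2/4)$-Lipschitz.
\end{lemma}

\begin{proof}
On $Z$ we have $|z_j-c_j|\le c_j\le W_j/2$, so $\partial_j\Psi\in[W_j/2,3W_j/2]$. The Lipschitz constant is therefore at most $\frac32\sum_jW_jA^j\le\frac3{14}M^2$.

Let $\bar z=\bar z(z_0)$ and $e_j=z_j-\ell_j(z)_+\ge0$. Then $|z_j-\bar z_j-e_j|\le A\max_{i<j}|z_i-\bar z_i|$. By induction,
\[
\max_{i\le j}|z_i-\bar z_i|\le\sum_{1\le i\le j}A^{j-i}e_i,\qquad z_j-\bar z_j\ge e_j-\sum_{1\le i<j}A^{j-i}e_i .
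\]
By convexity of $\Psi$ and the identity $W_jA^{j-i}=8^{-(j-i)}W_i$,
\[
\Psi(z)-\Psi(\bar z)\ge\sum_j\partial_j\Psi(\bar z)(z_j-\bar z_j)\ge\Big(\frac12-\frac32\cdot\frac17\Big)\sum_iW_ie_i\ge\frac27M\sum_iA^{D-i}e_i .
\]
The last sum is at least $\|z-\bar z\|_\infty$, and $M\ge16$.
\end{proof}

\subsubsection{Embedding a Network in a Conformal Set}

\begin{lemma}\label{lem:embed}
Let a network compute $f:[-1,1]\to[0,1]$, with $f=1$ outside $(1/2,1)$. Extend $f$ by $1$ to all of $\R$. Let $q\ge1$ be an integer, and let $\nu\in(0,1]$ and $\tau\in(0,1/10]$ be rational. In time polynomial in $q$ and the bit length of the other data, one can construct a LASSO instance with
\[
n=q+D+1,\qquad p=2D+2,\qquad\kLS\le q+\nu^2,
\]
which has the following properties. Write $a=t/(q+1)$.
\begin{enumerate}
\item If $|a|\le2$, then $|r_0(t)|\le2$. If $|a|>4\tau$, then $r_0(t)\ne0$.
\item If $f\le1/2$ on $[a-2\tau,a+2\tau]$, then $N(t)=q$.
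\item If $|a|>4\tau$ and $f>1/2$ on $[a-2\tau,a+2\tau]$, then $N(t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the instance.} Put $\delta=\nu\tau/M$ and $\eta=\delta^2/q$. The rows, and our names for the coordinates of $\theta$, are as follows:
\begin{itemize}
\item the test row has response $t$ and coordinate $u$;
\item $q$ \emph{rival} rows have response $0$, and the mean of their coordinates is $v$;
\item one \emph{coupling} row has response $0$ and coordinate $\nu(u-z_0)$, which defines $z_0$;
\item the $j$th \emph{gate} row has response $-\delta W_j$ and coordinate $\delta(z_j-c_j)$, which defines $z_j$.
\end{itemize}
Write $\xi=z_0$ and $g=u-v$, and define $w$ by $g=\eta(z_D-w)$. Both $z-c$ and $w-c_D$ are linear in $\theta$. We impose the $2D+2$ slabs
\[
z\in Z,\qquad\tfrac12\le w\le2c_D-\tfrac12 .
\]
All their linear forms vanish on the vector that is $1$ on the test and rival rows, $\nu$ on the coupling row, and $0$ on the gate rows. So $-x_0$ is a combination of the training rows whose squared coefficients sum to $q+\nu^2$. The Cauchy--Schwarz inequality gives $\kLS\le q+\nu^2$.

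The rival coordinates of the projection are equal, since the slabs involve only their mean. Thus the projection minimizes
\[
\tfrac12(u-t)^2+\tfrac q2(u-g)^2+\tfrac{\nu^2}2(u-\xi)^2+\delta^2\Psi(z)
\]
over $(u,z,w)\in\R\times Z\times[\frac12,2c_D-\frac12]$, where all $n_j=1$. On this set $q|g|\le2\delta^2c_D\le\nu^2\tau$, and every gate coordinate has absolute value at most $\delta c_D\le\tau$. With $L=q+1+\nu^2$, stationarity in $u$ reads
\begin{equation}\label{eq:stat}
t=Lu-qg-\nu^2\xi=(q+1)\xi+L(u-\xi)-qg .
\end{equation}

\emph{Step 2: the network is evaluated when $|a|\le2$.} By \eqref{eq:stat}, $|u|\le2$. With $u$ and $w$ fixed, the term $\frac q2(u-g)^2$ is therefore $3\delta^2$-Lipschitz in $z_D$. Lemma \ref{lem:gate} forces $z=\bar z(\xi)$.

Next vary $\xi$ along $z=\bar z(\xi)$, with $u$ and $w$ still fixed. The second and fourth terms of the objective have a combined Lipschitz constant of at most $\delta^2(3A^D+M^2/4)\le\nu^2\tau$. Optimality, \eqref{eq:stat}, and $L+1\le2(q+1)$ give
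\begin{equation}\label{eq:track}
\begin{aligned}
\xi<1&\;\Longrightarrow\;u\le\xi+\tau\text{ and }a\le\xi+2\tau,\\
\xi>-1&\;\Longrightarrow\;u\ge\xi-\tau\text{ and }a\ge\xi-2\tau .
\end{aligned}
\end{equation}
The derivative of the objective in $w$ is $q\eta v$. So $w$ is at its lower limit if $v>0$ and at its upper limit if $v<0$. Hence
\begin{equation}\label{eq:gap}
v>0\;\Longrightarrow\;g=\eta\big(f(\xi)-\tfrac12\big),\qquad v<0\;\Longrightarrow\;g<0 .
\end{equation}

\emph{Step 3: the count when $4\tau<|a|\le2$.} If $|u|\le\tau$, then \eqref{eq:track} gives $|\xi|\le2\tau$ and $|a|\le4\tau$. So here $|u|>\tau$, and no gate row is counted in $N(t)$. The coupling row is not counted either. Indeed, $|u-\xi|\le\tau$ if $|\xi|<1$, while $\xi=\pm1$ implies $\pm u\ge0.9$ and $|u-\xi|<|u|$.

If $f(\xi)\le1/2$, then $\xi>1/2$, $u>0$ and $g\le0$. So $v\ge u>0$, and all rivals are counted. If $f(\xi)>1/2$, then by \eqref{eq:gap} either $v=0$, or $g$ is nonzero with the sign of $v$. In both cases $|v|<|u|$. Therefore
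\[
N(t)=q\,\mathbf 1\{f(\xi)\le1/2\}.
\]
By \eqref{eq:track}, either $|\xi-a|\le2\tau$, or $\xi=\pm1$ and $f(\xi)=1$. This proves property 3 in the present range. The hypothesis of property 2 forces $[a-2\tau,a+2\tau]\subset(1/2,1)$. Then \eqref{eq:track} excludes $\xi=\pm1$, and property 2 follows.

\emph{Step 4: the count when $|a|>2$.} At $a=2$, \eqref{eq:track} and \eqref{eq:gap} give $\xi=1$, $u\ge0.9$ and $g>0$. By Lemma \ref{lem:ls}, the quantity $Lu-t=qg+\nu^2\xi$ is nondecreasing in $t$. We always have $\xi\le1$ and $qg\le\nu^2\tau$. So for $a>2$ we get $0<g\le\tau$, $\xi\ge1-\tau$ and $u\ge0.9$. Every training residual is then smaller than $u$ in absolute value, and $N(t)=0$.

At $a=-2$ we have $\xi=-1$, $u\le-0.9$ and $g<0$, and the same argument applies to $a<-2$.
\end{proof}

\subsubsection{The Reductions}

Define the tent iterates by $s_i=1-|2s_{i-1}-1|$, starting from $s_0=2\xi-1$. Each absolute value, and each maximum or minimum of two terms, costs one gate.

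\begin{proof}[Proof of Theorem \ref{thm:hard}]
Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{kozlov}. Part 1 follows from Lemma \ref{lem:ls} and Theorem \ref{thm:bisect}.

For part 2, let $q=m+1$ and fix a rational $\nu\in(0,1]$ with $q+\nu^2\le K$. Take a 3-CNF formula in $d$ variables. Cut $(1/2,1)$ into $2^d$ open cells of length $2^{-d-1}$. The tent map sends each half of $(0,1)$ bijectively onto $(0,1)$. So the sign vector of $(2s_{i-1}-1)_{i\le d}$ is constant on each cell, and every sign vector occurs on exactly one cell. We identify cells with assignments. On a cell, each $|2s_{i-1}-1|$ is at least the distance from $\xi$ to the ends of the cell.

Give the $i$th variable the value $2s_{i-1}-1$, and its negation the opposite value. Let
\[
F(\xi)=\min\Big\{\xi-\tfrac12,\;1-\xi,\;\min_{\text{clauses}}\;\max_{\text{literals}}\;\text{value}\Big\},\qquad f=\big(1-F_+/\tau\big)_+ .
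\]
Then $f=1$ off the closures of the satisfying cells. Also, $f=0$ at the points of a satisfying cell that are at least $\tau$ from its ends. The number $D\ge d$ of gates is linear in the size of the formula and does not depend on $\tau$.

Choose $n=O(D)$ so that $k=\lfloor\alpha(n+1)\rfloor$ satisfies $k\ge q$ and $n-k\ge D+1$. Put $\tau=4^{-n-4}$ and $\T=[-2(q+1),2(q+1)]$, and apply Lemma \ref{lem:embed}. Pad the instance to $n$ rows with rows whose features are zero: $k-q$ of them have response $3$, and the others have response $0$. Padding changes neither $\kLS$ nor the existing residuals. The count becomes $k$ in property 2, and at most $k-q$ in property 3.

Hence, for $k-m\le j\le k$, the rescaled set $C_j/(q+1)$ has two properties:
\begin{itemize}
\item it contains the points of each satisfying cell that are at least $3\tau$ from its ends;
\item it lies in the union of $[-4\tau,4\tau]$ and the closed $2\tau$-neighborhoods of the satisfying cells.
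\end{itemize}
If the formula is unsatisfiable, then $C_{k-m}\subset[-4\tau(q+1),4\tau(q+1)]$. If it is satisfiable, then $C_k$ contains $t_0$, which lies in that window, and a point above $(q+1)/2$. Any interval satisfying \eqref{eq:sandwich} with $\epsilon=1/2$ distinguishes the two cases. So does an interval with the stated length guarantee, because $2^n\cdot8\tau<\frac12-4\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $q=1$, and choose a rational $\nu\in(0,1]$ with $1+\nu^2\le K$.

For part 1, let $d=n-4$ and $f=(1-(s_d)_+)_+$. This network has $D=d+2$ gates. Its output is $2^{d+1}$-Lipschitz, and it has $2^{d-1}$ zeros that are separated by points where $f=1$. Apply Lemma \ref{lem:embed} with $\tau=2^{-d-4}$ and $\T=[-4,4]$. The zeros give points of $C_1$, and the separating points give points outside $C_1$.

For part 2, use the instance from the previous proof with $m=0$. If the formula has $S$ satisfying assignments, the two listed properties give
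\[
\big|\,|C_k|/2-2^{-d-1}S\,\big|\le8\tau+6\tau\,2^d<2^{-d-3}.
\]
So the value of $|C_k|$ to within $2^{-d-3}$ determines $S$. Counting the satisfying assignments of a 3-CNF formula is \#P-hard.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:iid} and \ref{thm:zero}}

A finitely supported distribution is a list of \emph{types}, each with a feature vector, a response and a probability. The \emph{total} $S$ of a type is the sum of the coordinates of $\theta$ over the rows of that type. It is zero if the type is absent. Any slab in the totals is realized by one feature, whatever sample is drawn. In the projection, a type with response $y$ that fills $n'\ge1$ training rows, and is not the type of the test point, has equal residuals $S/n'$. Up to a constant, it contributes $S^2/(2n')-yS$ to the objective.

Both proofs start from a network with $D+1\le n^{1/4}$ and use the following types.
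\begin{itemize}
\item The $j$th gate type has response $-\delta W_j$ and total $\delta(z_j-c_j)$.
\item An \emph{input} type has response $0$ and total $z_0=\xi$.
\item There are at least $n^3$ equally likely \emph{rare} types, which share all probability not assigned elsewhere.
\end{itemize}
Each gate or input type has probability $1/\lceil\sqrt n\rceil$, and we impose $z\in Z$. With probability $1-o(1)$, each of these $D+1$ types occurs in the training set, together they fill at most $2n^{3/4}$ rows, and no rare type occurs twice. We work on this event and require that the test point be rare. The gate and input rows then contribute $\delta^2\Psi(z)+\xi^2/(2n_0)$, where $1\le n_0\le n$ is the number of input rows.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Take the network from the proof of Theorem \ref{thm:hard}, with $\tau=2^{-d-4}$, and add a gate so that its output is $\tilde f=1-f$. If the formula is unsatisfiable, then $\tilde f\equiv0$. Otherwise $\tilde f=1$ on an open subinterval of $(1/2,1)$. Let $n=(D+1)^4$, enlarged if needed so that $2n^{3/4}<k/2$. Put
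\[
\delta=\frac1{2nM},\qquad\sigma=\frac{\delta}{c_D},\qquad\eta=\frac{\sigma}{2n}.
\]
Use $n^3$ rare types, each with response $0$ and the slab $|S-\eta\xi|\le\eta$. Add a rival type with probability $2\alpha$, response $3\delta$, total $\sigma(z_D-w)$, and the slab $0\le w\le2c_D$. Require also that at least $k$ training rows are rivals. The resulting event has probability $1-2\alpha-o(1)$, and it can be checked from the types in the sample.

The value $S=0$ is always feasible for a rare type. So absent types impose no constraint, and rare training rows have residual zero. The test residual $u$ is the point of $[\eta(\xi-1),\eta(\xi+1)]$ nearest to $t$, and hence $|u|\le\sigma/n$.

The rival total satisfies $|S|\le2\delta$, so the derivative of its contribution lies in $[-5\delta,-\delta]$. Hence $w=0$, and this contribution is Lipschitz in $z_D$ with constant $5\delta\sigma\le\delta^2$. By Lemma \ref{lem:gate}, $z=\bar z(\xi)$ for every $t$. Each rival residual is therefore $0$ when $\tilde f(\xi)=0$, and at least $\sigma/n$ when $\tilde f(\xi)=1$.

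The input $\xi(t)$ is continuous in $t$, and it minimizes over $[-1,1]$ the function
\[
\tfrac12\operatorname{dist}\big(t,[\eta(\xi-1),\eta(\xi+1)]\big)^2+\frac{\xi^2}{2n_0}+e(\xi),
\]
where $e$ has Lipschitz constant at most $\delta^2M^2\le1/(4n)$. For $t\ge0$ the first term is nonincreasing in $\xi$, so $\xi\ge-1/4$. Likewise $\xi\le1/4$ for $t\le0$. It follows that $u\ne0$ whenever $t\ne0$. For large $t$ the first term dominates and $\xi=1$. So $\xi(t)$ takes every value in $(1/2,1)$.

If the formula is unsatisfiable and $t\ne0$, only gate and input rows can be counted, so $N(t)<k/2$. If it is satisfiable, all rivals are counted on a nonempty open set of candidates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Let $B=\lceil2/\alpha\rceil$, $\eta=n^{-3}$ and $d=\lceil\log_2(8/\eta)\rceil$. This time start the tent iterates from $s_0=\xi$. Then $s_d$ maps every subinterval of $[0,1]$ of length $\eta/4$ onto $[0,1]$. For $1\le l\le B$, include a gate $j(l)$ that computes $(1-|Bs_d-l|)_+$. When $s_d=l/B$, gate $j(l)$ equals $1$ and the other $B-1$ of these gates equal $0$. The network has $D=O(\log n)$ gates.

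Put $\delta=\eta/M$ and $\sigma=\delta^2/(n+1)$. Use $B$ groups of $n^3$ rare types, all with response $1$. A type in group $l$, with $j=j(l)$, has the slab
\[
\big|S-\eta\xi-\sigma(z_j-c_j)\big|\le2\eta+\sigma c_j .
\]
For every $z\in Z$, the allowed interval for $S$ contains $[-\eta,\eta]$. So absent types impose no constraint, $r_0(t)$ vanishes only at $t=0$, and $t_0=0$. The upper end of the interval is
\[
\eta(2+\xi)+\sigma z_{j(l)}\le4\eta .
\]

Let $n$ be large and $t\in[1/2,1]$. Given $z$, every rare residual, including that of the test point, sits at its upper end. With $\xi$ fixed, the contribution of the rare rows is Lipschitz in $z$ for the maximum norm, with constant $(n+1)\sigma=\delta^2$. Lemma \ref{lem:gate} gives $z=\bar z(\xi)$.

Let $n_r$ be the number of rare training rows. After expanding the squares, we find that $\xi(t)$ minimizes
\[
\frac{\xi^2}{2n_0}-\eta(n_r+t)\xi+e_t(\xi)
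\]
over $[-1,1]$, where $e_t$ has Lipschitz constant $O(n\eta^2)$. Therefore
\[
\xi(t)=n_0\eta\big(n_r+t+O(n\eta)\big)\in(0,1),\qquad\xi(1)-\xi(1/2)\ge\eta/4 .
\]

Let $l$ be the group of the test point. By continuity, some $t\in[1/2,1]$ has $s_d=l/B$. At this $t$, the rare rows of all other groups have positive residuals strictly below the test residual. With probability $1-o(1)$, every group has $(1/B+o(1))n$ rows, and then $N(t)\le(\alpha/2+o(1))n<k$. Thus $[0,1]\not\subset C_k$, and $y_0=1$ lies outside $C_k^\circ$.
\end{proof}

\end{document}
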